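# Testing Homogeneity and Stochastic Dominance under Unknown Measurement Errors: Finite-Sample Validity and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tests of homogeneity and first-order stochastic dominance for two latent distribution functions. Each unit is measured twice with classical symmetric errors, whose laws are unknown and may differ between the samples. We construct tests that have level $\alpha$ at every sample size under no further assumption. We then find the polynomial order of the smallest sup-norm violation that any test with this property can detect. The alternatives have bounded first moments, latent characteristic functions of order at most $|u|^{-\gamma}$ with $\gamma\ge1$, and error characteristic functions of exact order $|u|^{-\beta}$ with $\beta>1$. The detection boundary is $n^{-e_H+o(1)}$ for homogeneity and $n^{-e_D+o(1)}$ for dominance, where
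$$e_H=\frac{\gamma}{\max\{2\gamma+2\beta-1,\,4\beta\}},\qquad e_D=\min\Big\{e_H,\frac2\kappa\Big\},\qquad \kappa=\max\Big\{2\beta+3,\ 4\beta-\Big(1-\frac7{4\beta}\Big)_+\Big\}.$$
The tests attain these exponents without knowing $\beta$ or $\gamma$. If the errors have finite means and nonvanishing characteristic functions, as normal errors do, the tests also detect differences of any fixed shape at the parametric rate.

## 1. Introduction

This paper studies the comparison of two cumulative distribution functions (cdfs) $F_{X^*}$ and $F_{Y^*}$ when $X^*$ and $Y^*$ are observed with error. A leading example is the comparison of income distributions from two surveys of unequal and unknown accuracy. Tests designed for error-free data, such as that of Barrett and Donald (2003), can then mistake a change in accuracy for a change in welfare.

Adusumilli, Otsu and Whang (SIER Working Paper 108, hereafter AOW) proposed bootstrap tests of homogeneity and dominance that account for measurement error. Their size guarantees are asymptotic. They require an error characteristic function with no zeros and a prescribed decay, and a bandwidth matched to the smoothness of the latent distribution. For unknown ordinary smooth errors, their approximation also needs $\gamma>\beta+1$. These conditions concern unobserved objects, so it is natural to ask whether the comparison can be made without them, and at what cost in power.

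Existing optimality results mainly concern estimation or known errors. Dattner, Goldenshluger and Juditsky (2011) and Dattner, Reiß and Trabs (2016) obtained minimax rates for the cdf with known errors and with a sample of errors, respectively. With repeated measurements, Delaigle, Hall and Meister (2008) showed that the known-error rate of density estimation is retained when $\gamma>\beta+1/2$, and lost when $\gamma<\beta$. For known errors, Butucea (2007) studied goodness-of-fit tests, and Schmidt-Hieber, Munk and Dümbgen (2013) studied shape restrictions. Kato, Sasaki and Ura (2021) gave asymptotic confidence bands for the density that tolerate zeros of characteristic functions. We know of no earlier minimax result for either two-sample problem with unknown errors.

The paper makes three contributions. First, we give tests whose level is guaranteed in finite samples by independence and symmetry alone. No densities, moments or smoothness are needed under the null, and the latent cdfs need not even be identified.

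Second, we determine the minimax separation exponents among all tests with this guarantee, for every $\beta>1$ and $\gamma\ge1$. For homogeneity, the known-error exponent is attainable exactly when $\gamma\ge\beta+1/2$.

Third, we show that dominance behaves differently. Its exponent stops improving as the alternatives become smoother, and it equals the known-error exponent exactly when $\min\{\gamma,2\}\ge\beta+1/2$. For the class $\beta=2$, which contains the Laplace law, and $\gamma\ge5/2$, the exponent is $16/63$, against $2/7$ with known errors. To attain it, the test uses frequencies at which the error characteristic function is too small to be estimated pointwise.

Several ingredients are borrowed. Projecting a Kolmogorov confidence set follows Stark (1992) and Ignatiadis and Wager (2022). Nonnegative kernels for one-sided hypotheses are used by Dümbgen and Spokoiny (2001). Unbiased estimation of polynomials and moment-matching priors follow Lepski, Nemirovski and Spokoiny (1999). The random-sign argument is Ingster's (see Ingster and Suslina, 2003). The new steps are the high-frequency bound in Lemma 3 and the construction in Lemma 8 that matches it.

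Section 2 introduces the tests and states the main result. Section 3 treats known errors, and Section 4 gives applications. Proofs are in the appendices.

## 2. Main result

### 2.1. Setup and test

We observe
$$X_{ij}=X_i^*+\epsilon_{ij},\qquad Y_{ij}=Y_i^*+\delta_{ij},\qquad j=1,2,\quad i=1,\dots,n.$$

**Assumption C.** (i) The two samples are independent, and units are i.i.d. within each. (ii) $X^*,\epsilon_1,\epsilon_2$ are mutually independent, and $\epsilon_1,\epsilon_2$ have a common law symmetric about zero. The same holds for $Y^*,\delta_1,\delta_2$.

The null hypotheses are
$$H_0^H:\ F_{X^*}=F_{Y^*}\ \text{on }\mathbb R,\qquad\qquad H_0^D:\ F_{X^*}\le F_{Y^*}\ \text{on }\mathbb R.$$
Let $\Delta=F_{X^*}-F_{Y^*}$. The *violation* is $\sup_t|\Delta(t)|$ for the first hypothesis and $\sup_t\Delta(t)$ for the second. Fix $\alpha\in(0,1)$. A test is *valid* if its rejection probability is at most $\alpha$ under every law satisfying Assumption C and the null.

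We build a confidence set $\mathcal C_X$ for $F_{X^*}$. The set $\mathcal C_Y$ is built in the same way. Write $f^{\rm ft}(u)=\int e^{iux}f(x)dx$. Let $\varphi_F$ be the characteristic function of a cdf $F$, let $\varphi=\varphi_{F_{X^*}}$, and let $a$ be the real, even characteristic function of $\epsilon$. Then
$$\psi(s,t):=Ee^{i(sX_1+tX_2)}=\varphi(s+t)a(s)a(t),\qquad \xi(u):=\psi(u,-u)=a(u)^2. \tag{1}$$

**Low frequencies.** Let $H$ and $G$ be the cdfs of $(X_1+X_2)/2$ and $(X_1-X_2)/2$, with empirical versions $\hat H$ and $\hat G$. By symmetry, $H$ is the convolution of the laws $F_{X^*}$ and $G$. Our first restriction on a candidate cdf $F$ is
$$\|F*d\hat G-\hat H\|_\infty\le2d_n,\qquad d_n=\sqrt{\log(32/\alpha)/(2n)}. \tag{2}$$

**Functionals.** Let $K_1,K_2$ be even Schwartz functions with integral one, whose Fourier transforms take values in $[0,1]$ and vanish outside $[-1,1]$. We require $K_1^{\rm ft}=1$ on $[-1/2,1/2]$ and $K_2\ge0$. Call a number *dyadic* if it lies in $\{1,2,4,\dots\}$. Let $\mathcal G$ consist of the functions
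$$g(u)=ie^{-iut}u^{-1}\{1-K_1^{\rm ft}(u/2)\}K_j^{\rm ft}(u/U), \tag{3}$$
where $j\in\{1,2\}$, $U\le n^{1/4}$ is dyadic, and $t\in\mathcal T_n=n^{-1}\mathbb Z\cap[-n,n]$. For $g\in\mathcal G$ and dyadic $V\le n^{1/4}/2$, define
$$\theta_{V,g}(F)=\operatorname{Re}\int_V^{2V}\varphi_F(u)g(u)\,du.$$
Note that $|g|\le1/V$ on $[V,2V]$.

**Sample splitting.** Let $y=\log(200n^7/\alpha)$ and $k=\lceil y\rceil$, and let $J$ be the smallest odd integer not below $8y$. Form disjoint blocks of $m=\lfloor n/\{1+J(k+1)\}\rfloor$ units: one pilot block, and $J$ groups of blocks numbered $0,\dots,k$. If $m=0$, only (2) is imposed.

On the pilot block, let $\hat\psi$ be the empirical version of $\psi$, let $\hat\xi(u)=\operatorname{Re}\hat\psi(u,-u)$, and let $\hat p$ be the fraction of units with $|X_1|+|X_2|>n$. Put
$$\tau=6\sqrt{y/m}+2\hat p,\qquad B=1+\int_{|s|\le n^{1/4}}(|\hat\xi(s)|+\tau)^{1/2}ds,$$
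$$\hat U=\sup\{u\in[0,n^{1/4}]:\hat\xi\ge4\tau\text{ on }[0,u]\},$$
with $\sup\emptyset=0$. Within a group, $\hat\psi_l$ and $\hat\xi_l$ denote the same estimators computed from block $l$. Each group produces two types of interval for $\theta_{V,g}(F_{X^*})$.

**Type I intervals.** These are formed when $2V\le\hat U$. Let $Z_l=\hat\xi_l/\hat\xi-1$ and
$$\hat\theta=\sum_{j=0}^k\binom{-1/2}{j}\int_V^{2V}\frac{\hat\psi_0(u,0)g(u)}{\hat\xi(u)^{1/2}}\prod_{l=1}^jZ_l(u)\,du,\qquad s_V^2=\frac B{mV^2}\int_V^{2V}\Big\{\frac1{\hat\xi(u)}+\frac{|\hat\psi(u,0)|^2}{\hat\xi(u)^3}\Big\}du.$$
The interval is $[\operatorname{Re}\hat\theta\pm(8s_V+2/n)]$.

**Type II intervals.** These are formed for every dyadic $w\le\min\{V,\hat U\}$. Partition $[V,2V]$ into intervals $I$ of length $w$, and let $I(s)$ be the one containing $s$. Define
$$\mu=\min_{[0,w]}\hat\xi,\qquad v=\frac{B^2w}{mV^2\mu},\qquad A=\min_I\int_I\hat\xi-\tau\sqrt{wB}-w\tau^2,$$
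$$\hat M_l(s)=\int_{I(s)}\frac{\hat\psi_l(s,u-s)g(u)}{\hat\xi(u-s)^{1/2}}du,\qquad Q=\operatorname{Re}\int_V^{2V}\hat M_0(s)\overline{\hat M_1(s)}\,ds.$$
The interval is $\mathbb R$ if $A\le0$. Otherwise it has centre zero and half-length
$$\frac\tau\mu+\Big\{\frac{V(2Q+12v\sqrt V)_+}{wA}\Big\}^{1/2}. \tag{4}$$

**The test.** For each index $(V,g)$ of Type I and each index $(V,g,w)$ of Type II, take the medians of the $J$ lower endpoints and of the $J$ upper endpoints. Let $\mathcal C_X$ be the set of cdfs $F$ that satisfy (2) and for which $\theta_{V,g}(F)$ lies in every corresponding median interval. All these restrictions are linear in $F$.

*The test rejects if no pair in $\mathcal C_X\times\mathcal C_Y$ satisfies the null.* The acceptance region is the projection of a Borel set, so it is universally measurable.

### 2.2. Size and minimax power

**Theorem 1.** *Under Assumption C, $P\{F_{X^*}\in\mathcal C_X,\ F_{Y^*}\in\mathcal C_Y\}\ge1-\alpha$ for every $n$. In particular, both tests are valid.*

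Power is evaluated over the following class, whose decay conditions are those of AOW's Assumptions C (iii) and OS (i).

**Assumption OS.** For constants $\beta>1$, $\gamma\ge1$ and $L$, and all $u\in\mathbb R$,
$$|\varphi(u)|\le L(1+|u|)^{-\gamma},\qquad L^{-1}(1+|u|)^{-\beta}\le a(u)\le L(1+|u|)^{-\beta},\qquad E|X^*|+E|\epsilon|\le L.$$
The same bounds hold for $(Y^*,\delta)$.

The restriction $\beta>1$ is automatic if the error density is bounded, because a positive characteristic function of a bounded density is integrable. Define
$$e_H=\frac{\gamma}{\max\{2\gamma+2\beta-1,\,4\beta\}},\qquad e_D=\min\Big\{e_H,\frac2\kappa\Big\},\qquad \kappa=\begin{cases}2\beta+3,&1<\beta\le3/2,\\ 4\beta,&3/2<\beta\le7/4,\\ 4\beta-1+\dfrac7{4\beta},&\beta>7/4.\end{cases}$$

**Theorem 2.** *Let $e=e_H$ for $H_0^H$ and $e=e_D$ for $H_0^D$. Let $\mathcal A(\rho)$ be the set of laws satisfying Assumptions C and OS with violation at least $\rho$.*

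*(i) There is $C=C(\alpha,\beta,\gamma,L)$ such that the test of Section 2.1 satisfies*
$$\inf_{P\in\mathcal A(n^{-e}(\log n)^C)}P\{\text{reject}\}\to1.$$

*(ii) There is $L_0=L_0(\beta,\gamma)$ such that, for $L\ge L_0$ and any $e'>e$, every sequence of valid tests satisfies*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal A(n^{-e'})}P\{\text{reject}\}\le\alpha.$$

**Remark 1.** The value $4\beta$ comes from the frequency $n^{1/(4\beta)}$, where $a^2$ falls to the noise level $n^{-1/2}$. Beyond it, a change of sign of $a$ cannot be excluded, and it can imitate a change of sign of $\varphi$. Below it, the series in $\hat\theta$ removes the bias caused by estimating $1/a$, whatever the latent law may be.

**Remark 2.** The last branch of $\kappa$ has the following explanation. A smooth violation of height $U^{-2}$ near a point of tangency can be cancelled by an oscillation of the latent cdf at frequencies of order $U$. The oscillation can be placed in bands of width $w$ on which $a$ vanishes. Such bands can be concealed when $nwU^{-4\beta}$ is polynomially small. The oscillation still enters $\psi(s,t)$ for $|t|\ge w$, and a quadratic statistic finds it when $nU^{-2\beta-7/2}w^{1-2\beta}$ is large. Setting both quantities to one gives $w=U^{1-7/(4\beta)}$ and $n=U^\kappa$.

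**Remark 3.** Theorem 2 determines exponents, not logarithmic factors, and it concerns the worst error law in the class. Its lower bounds use null laws whose error characteristic functions have zeros. A test that need only be valid under a smaller null may have a larger exponent. The numerical constants in Section 2.1 are conservative and were chosen to keep the proofs short.

## 3. Case of known measurement error distribution

We now separate the cost of unknown errors from the cost of leaving the latent laws unrestricted under the null. In this section the error laws are given, and a test is valid if it has level $\alpha$ for all latent cdfs satisfying the null. Let $\bar\gamma=\gamma$ for $H_0^H$ and $\bar\gamma=\min\{\gamma,2\}$ for $H_0^D$, and put
$$e^\circ=\frac{\bar\gamma}{2\bar\gamma+2\beta-1}.$$

**Theorem 3.** *For any given error laws allowed by Assumption OS, some valid test satisfies the conclusion of Theorem 2 (i) with $e^\circ$ in place of $e$. If $L\ge L_0$, there are such error laws for which the conclusion of Theorem 2 (ii) holds with $e^\circ$ in place of $e$.*

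**Remark 4.** Comparing the two theorems, $e=e^\circ$ if and only if $\bar\gamma\ge\beta+1/2$. Thus ignorance of the errors always has a polynomial cost for dominance when $\beta>3/2$. Even with known errors, a dominance test cannot in general improve on the exponent $2/(2\beta+3)$ unless the null is restricted, for example by the smoothness conditions of AOW.

## 4. Applications

### 4.1. Local alternatives

Remark 11 of AOW gives power at a nonparametric rate, which is logarithmic for normal errors. When the difference of the cdfs has a fixed shape, the parametric rate is available.

**Theorem 4.** *Suppose that Assumption C holds, and that the error laws are fixed, with finite means and characteristic functions that have no real zeros. Let $\Delta=r_n\Delta_0$, where $\Delta_0$ is fixed and has positive violation, and $\sqrt n\,r_n\to\infty$. Then the power of the test of Section 2.1 tends to one.*

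### 4.2. Normal errors

The same tests are rate optimal when the errors happen to be normal.

**Theorem 5.** *Suppose that Assumption C holds with normal errors of fixed positive variances. Consider alternatives whose latent characteristic functions are bounded by $L(1+|u|)^{-\gamma}$, where $\gamma\ge1$ and $L\ge L_0$. For $H_0^D$, assume $\gamma\ne2$. There are $c,C>0$ such that:*

*(i) the power of the test of Section 2.1 tends to one uniformly over violations of at least $C(\log n)^{-\bar\gamma/2}$;*

*(ii) over violations of at least $c(\log n)^{-\bar\gamma/2}$, every valid test has worst-case power at most $\alpha+o(1)$, even if the error laws are known.*

### 4.3. Other tests

By Theorem 1, the rule of Section 2.1 is valid for any hypothesis on $(F_{X^*},F_{Y^*})$, including parametric specifications and higher-order dominance.

For homogeneity there is also a simple test of exact size, in the spirit of Scheffé's (1943) solution of the Behrens–Fisher problem. Compare the two samples
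$$\tfrac12(X_{i1}+X_{i2}+Y_{i1}-Y_{i2}),\ \ i\le n/2,\qquad\qquad\tfrac12(Y_{i1}+Y_{i2}+X_{i1}-X_{i2}),\ \ i>n/2.$$
They are independent, and by (1) they have the same law under $H_0^H$. Any permutation test applied to them is therefore exact. We do not claim that this test is minimax.

## Appendix A. Proofs of theorems

**Notation.** Constants $c,C>0$ do not depend on $n$. We write $x\lesssim x'$ if $x\le C(\log n)^Cx'$, uniformly over Assumption OS. Put $K_{j,U}(x)=UK_j(Ux)$, $U_0=n^{1/(4\beta)}$ and $U_1=n^{1/\kappa}$.

### A.1. Proof of Theorem 1

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each of $\|\hat G-G\|_\infty$ and $\|\hat H-H\|_\infty$ exceeds $d_n$ with probability at most $2e^{-2nd_n^2}=\alpha/16$. So $F_{X^*}$ violates (2) with probability at most $\alpha/8$.

Condition on a pilot block in the event $\mathcal E$ of Lemma 1. For each index and group, Lemmas 2 and 3 give a *success event* of probability at least $3/4$ on which the interval covers $\theta_{V,g}(F_{X^*})$. The groups are independent. By Hoeffding's inequality, a strict majority of them succeed, except with probability $e^{-J/8}\le e^{-y}$. In that case the median interval also covers.

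There are at most $12n^3$ indices. Hence the event $\mathcal E^*$ that $\mathcal E$ holds and every index has a successful majority satisfies
$$P(\mathcal E^*)\ge1-53n^6e^{-y}\ge1-3\alpha/(8n). \tag{5}$$
The failure probability is therefore at most $\alpha/2$ for each sample. ∎

### A.2. Proof of Theorem 2 (i)

We have $E\hat p\le2L/n$. So with probability tending to one uniformly, in both samples, $\mathcal E^*$ holds, $\hat p\le n^{-1/2}$, and the variable $T_n$ of Lemma 5 is at most $n^{-1/2}\log n$. We work on this event. If the successful intervals for an index have length at most $r$, then the median interval lies within $r$ of the true value.

Let $F\in\mathcal C_X$, and let $g$ be as in (3). The kernel $K_{j,U}-K_{j,U}*K_{1,2}$ has a Schwartz primitive, and Fourier inversion gives
$$K_{j,U}*(F-F_{X^*})(t)=K_{j,U}*K_{1,2}*(F-F_{X^*})(t)+\frac1\pi\sum_{V<U}\{\theta_{V,g}(F)-\theta_{V,g}(F_{X^*})\}.$$
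The first term is $\lesssim n^{-1/2}$ by Lemma 5. Lemma 4 bounds the others. Thus, for $t\in\mathcal T_n$,
$$|K_{j,U}*(F-F_{X^*})(t)|\lesssim R(U):=\begin{cases}n^{-1/2}U^{\beta-1/2}+U_0^{-\gamma},&U\le\hat U,\\ U_1^{-2}+U_0^{-\gamma},&\hat U<U\le U_1,\ \beta>7/4.\end{cases} \tag{6}$$
The second line uses $n^{-1/2}U_1^{\beta-1/2}\le U_1^{-2}$, which holds because $\kappa\ge2\beta+3$. The same bound holds for $\mathcal C_Y$.

Take $j=1$ for homogeneity and $j=2$ for dominance, and suppose that the test accepts. Then some pair $(F,F')\in\mathcal C_X\times\mathcal C_Y$ has $K_{1,U}*(F-F')=0$ in the first case, and $K_{2,U}*(F-F')\le0$ in the second. By (6), on $\mathcal T_n$ we obtain $|K_{1,U}*\Delta|\lesssim R(U)$ or $K_{2,U}*\Delta\lesssim R(U)$, respectively.

The function $K_{j,U}*\Delta$ is $CU$-Lipschitz, and $|\Delta(t)|\le L/n$ for $|t|>n$. The inversion formula also gives
$$\|K_{j,U}*\Delta-\Delta\|_\infty\le\frac{2L}\pi\int_0^\infty\frac{|1-K_j^{\rm ft}(u/U)|}{u(1+u)^\gamma}du\le CU^{-\bar\gamma}, \tag{7}$$
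with an additional factor $\log U$ if $j=\gamma=2$. Acceptance therefore implies that the violation is $\lesssim U^{-\bar\gamma}+R(U)$.

For dominance with $\gamma>2$ and $\beta>7/4$, take the largest dyadic $U\le U_1$. The bound becomes $U_1^{-2}+U_0^{-\gamma}\lesssim n^{-e_D}$.

In all other cases, take the largest dyadic $U$ not exceeding $n^{1/(2\bar\gamma+2\beta-1)}$ or the value of $\hat U$ in either sample. Since $U_0\lesssim\hat U$, the bound becomes $n^{-\bar\gamma/\max\{2\bar\gamma+2\beta-1,4\beta\}}$. This equals $n^{-e}$ in these cases. ∎

### A.3. Proof of Theorem 2 (ii)

Suppose that a mixture of null laws and a mixture of laws in $\mathcal A(\rho)$ give data distributions at total variation distance $o(1)$. Then every valid test has worst-case power at most $\alpha+o(1)$ over $\mathcal A(\rho)$. For two fixed laws, it suffices that the $\chi^2$ divergence for one unit be $o(1/n)$.

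Apply Lemma 7 (a) with $U=n^{1/(2\gamma+2\beta-1)}\log n$, and Lemma 7 (b) with $U=U_0\log n$. This proves the claim for both hypotheses when $e'>e_H$.

For dominance, Lemma 7 (c) with $U=n^{1/(2\beta+3)}\log n$ covers $e'>2/(2\beta+3)$. Lemma 8 with small $\eta$ covers $e'>2/\kappa_1$, where $\kappa_1=4\beta-(1-7/(4\beta))_+$. Since $\kappa=\max\{2\beta+3,\kappa_1\}$, the proof is complete. ∎

### A.4. Proof of Theorem 3

The pairs in Lemma 7 (a) and (c) have the same error law throughout, so they give the lower bound.

For the upper bound, allow $U$ and $2V$ up to $n^{1/3}$, and drop the Type II intervals. Replace $\hat\theta$ by $\int_V^{2V}\hat\psi_0(u,0)g(u)/a(u)\,du$ for every $V$. This estimator is unbiased. By the argument for (8) below, its variance is at most
$$m^{-1}\|a\|_1V^{-2}\int_V^{2V}a^{-2}\lesssim n^{-1}V^{2\beta-1}$$
for every latent law. Use twice the square root of the left side as the half-length. Sections A.1 and A.2 now apply with $R(U)=n^{-1/2}U^{\beta-1/2}$ and $U\asymp n^{1/(2\bar\gamma+2\beta-1)}$. ∎

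### A.5. Proofs of Theorems 4 and 5

For Theorem 4, $\Delta_0$ is bounded and right-continuous. So there are fixed $U$ and $t$ for which $K_{2,U}*\Delta_0(t)$ is nonzero, and positive in the case of dominance. By Lemma 5, acceptance implies that $r_n|K_{2,U}*\Delta_0(t)|$ is bounded by a variable of order $O_p(n^{-1/2})$. The probability of this tends to zero.

For Theorem 5 (i), take $U=c\sqrt{\log n}$ with $c$ small. The bound in Lemma 5 is then $O_p(n^{-1/4})$, and (7) gives the claim.

For (ii), use the latent pairs in Lemma 7 (a) and (c) with $U=C\sqrt{\log n}$. If $\epsilon\sim N(0,\sigma^2)$, the mean of the two measurements is sufficient. By (9), the total variation distance for one unit is at most $CU^2e^{-\sigma^2U^2/4}$. This is $o(1/n)$ when the constant in $U$ is large. ∎

## Appendix B. Lemmas

### B.1. Lemmas for the upper bounds

Let $B_0=\int_{|s|\le n^{1/4}}|a(s)|ds$. Let $Z$ be one of $X_1$, $X_2$ and $\pm(X_1-X_2)$, so that its characteristic function $\varphi_Z$ is bounded by $|a|$ in modulus. If $h$ is supported on an interval of length at most $n^{1/4}$, then
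$$E\Big|\int h(u)e^{iuZ}du\Big|^2=\iint h(u)\overline{h(u')}\varphi_Z(u-u')\,du\,du'\le B_0\|h\|_2^2, \tag{8}$$
because $2|h(u)h(u')|\le|h(u)|^2+|h(u')|^2$. The same bound follows with $\cos(uZ)$ in place of $e^{iuZ}$. Since $|\psi(s,t)|\le|a(s)a(t)|$, the bivariate version for $(X_1,X_2)$ holds with constant $B_0^2$.

**Lemma 1.** *Under Assumption C, there is a pilot event $\mathcal E$ of probability at least $1-41n^6e^{-y}$ on which:*

*(a) $|\hat\psi-\psi|\le\tau$ on $[-n,n]^2$, and $B_0\le B$;*

*(b) if $\hat U>0$, then $a>0$ and $|\xi/\hat\xi-1|\le1/4$ on $[0,\hat U]$;*

*(c) $|\int_I(\hat\xi-\xi)|\le\tau\sqrt{wB}+w\tau^2$ for all $I=[jw,(j+1)w]\subset[1,n^{1/4}]$ with $j$ an integer and $w$ dyadic.*

*Proof.* Insert the indicator of $\{|X_1|+|X_2|\le n\}$ in the definitions of $\psi$ and $\hat\psi$. The truncated functions are $n$-Lipschitz for the maximum norm. Let $x=2\sqrt{y/m}$. At each of the at most $9n^6$ points of $n^{-2}\mathbb Z^2\cap[-n,n]^2$, Hoeffding's inequality shows that they differ by more than $x$ with probability at most $4e^{-y}$. Moving off the grid adds at most $1/n\le x$.

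Also, $P\{|X_1|+|X_2|>n\}\le\hat p+x$, except with probability $e^{-y}$. Removing the truncation gives $|\hat\psi-\psi|\le3x+2\hat p=\tau$, and (a) follows. Part (b) follows from $\hat\xi\ge4\tau$, the continuity of $a$, and $a(0)=1$.

For (c), the variable $\int_I\cos\{u(X_1-X_2)\}du$ is bounded by $w$, and its variance is at most $wB_0$ by (8). Bernstein's inequality bounds the deviation of its sample mean by $\sqrt{2wB_0y/m}+4wy/(3m)$, except with probability $2e^{-y}$. There are at most $2n$ intervals. ∎

In Lemmas 2 and 3, only Assumption C is imposed, and probabilities are conditional on a pilot block in $\mathcal E$.

**Lemma 2.** *Each Type I interval covers $\theta_{V,g}(F_{X^*})$ with probability at least $3/4$.*

*Proof.* We have $EZ_l=z:=\xi/\hat\xi-1$ with $|z|\le1/4$, and
$$\hat\xi^{-1/2}\sum_{j\ge0}\binom{-1/2}{j}z^j=\xi^{-1/2}=1/a.$$
The binomial coefficients are at most one in modulus, $\psi(u,0)=\varphi(u)a(u)$, and the blocks are independent. Hence $|E\hat\theta-\int_V^{2V}\varphi g|\le4^{-k}\le1/n$.

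Since $\hat\xi\ge4\tau$ and $m\tau^2\ge1$,
$$EZ_l^2\le z^2+\frac1{m\hat\xi^2}\le\frac18,\qquad E|\hat\psi_0(u,0)|^2\le2|\hat\psi(u,0)|^2+\hat\xi(u)^2.$$
Let $\Theta_j$ be the $j$th integral in $\hat\theta$. By the Efron–Stein inequality, its variance is at most the sum, over blocks $0,\dots,j$, of its expected variance given the other blocks. Applying (8) to each of these terms gives
$$\operatorname{Var}\Theta_j\le\frac B{mV^2}\int_V^{2V}\frac1{\hat\xi}\Big\{8^{-j}+j8^{1-j}\frac{E|\hat\psi_0(u,0)|^2}{\hat\xi^2}\Big\}du\le s_V^2(8^{-j}+2j8^{1-j}).$$
The square roots of the last factors sum to less than $4$. So the root mean squared error of $\hat\theta$ is at most $4s_V+1/n$, and Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $M=E\hat M_l$ and $\|M\|^2=\int_V^{2V}|M|^2$. With probability at least $3/4$,*
$$\|M\|^2\le2Q+12v\sqrt V\le3\|M\|^2+24v\sqrt V,$$
*and on this event the Type II interval covers $\theta_{V,g}(F_{X^*})$.*

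*Proof.* Regard the complex space $L_2[V,2V]$ as a real Hilbert space, and let $\Sigma$ be the covariance operator of $\hat M_l$. For $\|h\|=1$, the integral $\int\hat M_l\bar h$ equals the integral of $\hat\psi_l(s,t)$ against
$$\overline{h(s)}\,g(s+t)\,\hat\xi(t)^{-1/2}\,\mathbb I\{s+t\in I(s)\}.$$
This function is supported on $[V,2V]\times[-w,w]$ and has squared $L_2$ norm at most $w/(V^2\mu)$. The bivariate form of (8) gives $\|\Sigma\|_{\rm op}\le v$. For fixed $s$, (8) with $Z=X_2$ gives $\operatorname{Var}\hat M_l(s)\le v$, so $\operatorname{tr}\Sigma\le Vv$.

Since $\hat M_0$ and $\hat M_1$ are independent,
$$EQ=\|M\|^2,\qquad\operatorname{Var}Q=2\langle\Sigma M,M\rangle+\operatorname{tr}\Sigma^2\le2v\|M\|^2+Vv^2.$$
By Chebyshev's inequality, with probability at least $3/4$,
$$|Q-\|M\|^2|\le2\sqrt{2v}\,\|M\|+2v\sqrt V\le\tfrac12\|M\|^2+6v\sqrt V.$$
This gives the two inequalities.

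For coverage, assume $A>0$, and let $\theta_I=\int_I\varphi g$. On $[-w,w]$ we have $|a/\hat\xi^{1/2}-1|\le\tau/\mu$. So (1) gives, for $s\in I$,
$$M(s)=a(s)\{\theta_I+r(s)\},\qquad|r(s)|\le\frac{w\tau}{V\mu}.$$
Lemma 1 (c) gives $\int_Ia^2\ge A$. Taking $L_2(I)$ norms yields
$$|\theta_I|\le A^{-1/2}\|M\|_{L_2(I)}+\frac{w\tau}{V\mu}.$$
This step uses neither the sign of $a$ on $I$ nor a pointwise lower bound there. Summing over the $V/w$ intervals and applying the Cauchy–Schwarz inequality gives $\sum_I|\theta_I|\le\tau/\mu+\{V/(wA)\}^{1/2}\|M\|$, which is at most (4). ∎

**Lemma 4.** *Suppose that Assumptions C and OS hold, $\mathcal E$ occurs, $\hat p\le n^{-1/2}$, and $n$ is large. Then $U_0\lesssim\hat U\lesssim U_0$, and:*

*(a) Type I intervals have length $\lesssim n^{-1/2}V^{\beta-1/2}+U_0^{-\gamma}$;*

*(b) if $\beta>7/4$ and $\hat U<2V\le U_1$, there is an admissible $w$ for which successful Type II intervals have length $\lesssim U_0^{-\gamma}+U_1^{-2}$.*

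*Proof.* We have $n^{-1/2}\le\tau\lesssim n^{-1/2}$. Lemma 1 then gives the bounds on $\hat U$, and $\hat\xi(u)\asymp(1+u)^{-2\beta}$ on $[0,\hat U]$. Since $\beta>1$, it also gives $B\le1+\|a\|_1+2n^{1/4}\sqrt{2\tau}\lesssim1$.

(a) Using $|\hat\psi(u,0)|^2\le2|\psi(u,0)|^2+\hat\xi(u)^2$, we get $s_V\lesssim n^{-1/2}(V^{\beta-1/2}+V^{2\beta-\gamma-1/2})$. If $\gamma\ge\beta$, the first term dominates. Otherwise the second is $\lesssim n^{-1/2}U_0^{2\beta-\gamma}=U_0^{-\gamma}$.

(b) Put $W=U_1^{1-7/(4\beta)}$, so that $n=U_1^{4\beta}/W$. Let $w$ be the smallest dyadic number not below $C_0B\tau^2V^{4\beta}$, for a large constant $C_0$. Since $U_0\lesssim V$, we have $w\lesssim V^{4\beta}/n\le W$. The ratios
$$w/V\lesssim U_1^{-7/(4\beta)},\qquad w/\hat U\lesssim W^{1+1/(4\beta)}/U_1$$
tend to zero polynomially, so $w$ is admissible.

By Lemma 1 (c), the choice of $w$, and $\tau^2V^{2\beta}\to0$, we have $A\ge cwV^{-2\beta}$. Moreover,
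$$\mu\ge cw^{-2\beta},\qquad v\lesssim n^{-1}w^{2\beta+1}V^{-2},\qquad\|M\|^2\le Cw^2V^{-2\beta-2\gamma-1}.$$
By Lemma 3, the half-length (4) is therefore
$$\lesssim n^{-1/2}w^{2\beta}+V^{-\gamma}+n^{-1/2}V^{\beta-1/4}w^{\beta-1/2}\lesssim U_1^{-3}+U_0^{-\gamma}+U_1^{-2}.\qquad∎$$

**Lemma 5.** *Suppose that Assumption C holds, $E|\epsilon|<\infty$, and $a$ has no real zeros. For $U>0$, let $h(u)=K_j^{\rm ft}(u/U)/a(u/2)^2$. Every $F$ satisfying (2) obeys*
$$\|K_{j,U}*(F-F_{X^*})\|_\infty\le(\|h\|_2+\|h'\|_2)\,T_n,$$
*where $T_n=2d_n+\|\hat G-G\|_\infty+\|\hat H-H\|_\infty=O_p(n^{-1/2})$ uniformly over all laws.*

*Proof.* Inequality (2) implies $\|(F-F_{X^*})*dG\|_\infty\le T_n$. The characteristic function of $G$ is $a(u/2)^2$. Convolve with the inverse Fourier transform of $h$, and use
$$\|f\|_1\le\|f^{\rm ft}\|_2+\|(f^{\rm ft})'\|_2, \tag{9}$$
which follows from the Cauchy–Schwarz inequality and Plancherel's identity. ∎

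### B.2. Lemmas for the lower bounds

Throughout this subsection $U$ is large. We write $P(F,a)$ for the law of one unit with latent cdf $F$ and error characteristic function $a$.

**Errors.** Let
$$a_0(u)=\tfrac12(1+u^2)^{-\beta/2}+\tfrac12(1+|u|)e^{-|u|}.$$
This corresponds to a mixture of a symmetrized gamma law and the density $2/\{\pi(1+x^2)^2\}$. The mixture has a finite mean, and its density $g_0$ is at least $c(1+|x|)^{-4}$.

Call $a$ *regular* if $a/a_0$ is real, even and smooth, equals one outside $\{U/5\le|u|\le5U\}$, and has derivatives of orders $0,\dots,4$ bounded by a constant. Then $a-a_0$ and its fourth derivative have $L_1$ norm $O(U^{1-\beta})=o(1)$. Hence $a$ is the characteristic function of an even density between $g_0/2$ and $3g_0/2$. Also $|a^{(j)}(u)|\le C(1+|u|)^{-\beta}$ for $j\le2$.

**Latent laws.** The function
$$q(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-u)^2\cos(ux)\,du$$
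satisfies $q\le q(0)$, $q\asymp(1+|x|)^{-2}$ and $|q'|\le Cq$. Let $F_0$ have density $f_0\propto q(x/3)^3$, and let $b(t)=\{q(t/4)/q(0)\}^4$. For a small constant $c_0$ and small $\rho>0$, put
$$F_\rho(t)=F_0(t)+(\rho-c_0t^2)b(t).$$
This is a cdf whose density is within $f_0/4$ of $f_0$. The characteristic functions $\varphi_0,\varphi_\rho$ of $F_0,F_\rho$ vanish outside $[-1,1]$ and have four bounded continuous derivatives.

**Oscillations.** Let $1\le w\le U$. Let $S\subset[U,2U]$ be a finite set with spacing at least $6w$ and $w|S|\ge cU$. Define
$$\Pi(t)=\frac{K_2(wt)}{K_2(0)}\cdot\frac1{|S|}\sum_{u\in S}\cos(ut),\qquad p=(\rho\Pi')^{\rm ft}.$$
The function $\Pi$ is the characteristic function of an even density supported within distance $w$ of $\pm S$, and $p$ has the same support. Directly from the definition,
$$\Pi(t)\ge1-\tfrac92U^2t^2,\qquad|\Pi|\le Cb,\qquad|\Pi'|\le CUb,\qquad|p^{(j)}|\le C\rho\quad(j\le4). \tag{10}$$
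If $\rho U$ is small, then $F_0\pm\rho\Pi$ and $F_\rho-2\rho\Pi$ are cdfs with densities between $f_0/2$ and $3f_0/2$.

If $\rho=c_1U^{-2}$ with $c_1$ small, we also have
$$F_\rho(0)-F_0(0)=\rho,\qquad F_\rho-2\rho\Pi\le F_0\ \text{ on }\mathbb R. \tag{11}$$
Indeed, for $|t|\le1/(3U)$ we have $\Pi\ge1/2$ and $b\le1$. For other $t$, the difference $F_\rho-2\rho\Pi-F_0$ is at most $b(t)\{(1+2C)\rho-c_0/(9U^2)\}\le0$.

**Lemma 6.** *Let $F$ have density at least $f_0/2$, let $a$ be regular, and let $f$ be the density of $P(F,a)$. For any real function $D$ on $\mathbb R^2$,*
$$\int D^2/f\le C\,N(D^{\rm ft}),\qquad N(h):=\sum_{i,j\le2}\|\partial_s^i\partial_t^jh\|_2^2.$$

*Proof.* Integrating over $X^*\in[-1,1]$ gives $f(x_1,x_2)\ge c(1+|x_1|)^{-4}(1+|x_2|)^{-4}$. Apply Plancherel's identity. ∎

**Lemma 7.** *Let $L\ge L_0$. In each case below there are a null law and an alternative satisfying Assumptions C and OS, with the same law for the second sample.*

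| Case | Null satisfied | Violation $\sup\Delta$ at least | $\chi^2$ divergence for one unit at most |
|---|---|---|---|
| (a) | $H_0^H$ and $H_0^D$ | $cU^{-\gamma}$ | $CU^{1-2\gamma-2\beta}$ |
| (b) | $H_0^H$ and $H_0^D$ | $cU^{-\gamma}$ | $CU^{-4\beta}$ |
| (c) | $H_0^D$ | $cU^{-2}$ | $CU^{-3-2\beta}$ |

*In (a) and (c), every error has characteristic function $a_0$.*

*Proof.* Take $S=\{2U\}$ and $w=U$, so that $p$ is supported on $\{U\le|u|\le3U\}$. In (a) and (b), let $\rho=c_1U^{-\gamma}$ with $c_1$ small. Then $\rho U$ is small because $\gamma\ge1$, and (10) shows that $F_0\pm\rho\Pi$ satisfies Assumption OS.

(a) Let $F_{Y^*}=F_0$. Let $F_{X^*}$ be $F_0$ under the null and $F_0+\rho\Pi$ under the alternative. The joint characteristic functions differ by $p(s+t)a_0(s)a_0(t)$. On its support, $\max\{|s|,|t|\}\ge U/2$. So its $N$-value is at most $C\rho^2U^{1-2\beta}$, and Lemma 6 applies.

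(c) Let $F_{Y^*}=F_0$ and $\rho=c_1U^{-2}$. Let $F_{X^*}$ be $F_\rho-2\rho\Pi$ under the null and $F_\rho$ under the alternative. Use (11) and the calculation in (a).

(b) Let the second sample have law $P(F_0-\rho\Pi,a_0)$. Take a regular $a$ that equals $-a_0$ on $\{U/2\le|u|\le4U\}$, and equals $a_0$ at distance at least one from this set. The first sample has law $P(F_0-\rho\Pi,a)$ under the null and $P(F_0+\rho\Pi,a_0)$ under the alternative. The characteristic functions differ by
$$\varphi_0(s+t)\{a(s)a(t)-a_0(s)a_0(t)\}-p(s+t)\{a(s)a(t)+a_0(s)a_0(t)\}.$$
The first term vanishes unless $|s+t|\le1$ and $|s|$ is within $2$ of $U/2$ or $4U$. Its $N$-value is therefore $O(U^{-4\beta})$.

In the second term, if $|t|<U/4$ and $p(s+t)\ne0$, then $a(t)=a_0(t)$ and $a(s)=-a_0(s)$. The same holds with $s$ and $t$ exchanged. So this term is supported on $\{|s|,|t|\ge U/4\}$, and its $N$-value is $O(\rho^2U^{2-4\beta})=O(U^{-4\beta})$. ∎

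**Lemma 8.** *Let $L\ge L_0$ and $\eta\in(0,1)$. Define $U$ by $n=U^{\kappa_1-\eta}$, where $\kappa_1=4\beta-(1-7/(4\beta))_+$. For the dominance problem, there are a mixture of null laws and a mixture of laws in $\mathcal A(cU^{-2})$ whose data distributions are at total variation distance $o(1)$.*

*Proof.* Let $w=U^{(1-7/(4\beta))_+}$ and $\rho=c_1U^{-2}$, where $c_1$ is small and may depend on $\eta$. Then
$$nwU^{-4\beta}=U^{-\eta},\qquad w^{2\beta}\ge U^{2\beta-7/2},\qquad w=o(U). \tag{12}$$
The second sample always has law $P(F_0,a_0)$.

*Step 1: random error laws.* Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Let $u_i$ run over the multiples of $6w$ in $[U,2U]$, and $v_j$ over the multiples of $6$ in $[U/4,4U]$. For a vector $\vartheta=((\vartheta_i),(\vartheta_j'))$ with coordinates in $[-1,1/2]$, put
$$a_\vartheta(u)=a_0(u)\Big\{1+\sum_i\vartheta_i\,\chi\Big(\frac{|u|-u_i}w\Big)\Big\}\Big\{1+\sum_j\vartheta_j'\,\chi(|u|-v_j)\Big\}.$$
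These functions are regular, with uniform constants.

Fix an integer $d>2/\eta$, and let $\nu_1$ be uniform on $[-1/2,1/2]$. Let $r$ be the polynomial of degree at most $2d$ with $\int hr\,d\nu_1=h(-1)$ for all polynomials $h$ of degree at most $2d$. For small $\pi_0>0$, let $\nu_0$ be the measure $(1-\pi_0r)\,d\nu_1$ plus an atom of mass $\pi_0$ at $-1$. It is a probability measure with the same first $2d$ moments as $\nu_1$.

Let $\mathbb M_l$ be the mixture of $P(F_\rho,a_\vartheta)^n$ when the coordinates of $\vartheta$ are i.i.d. from $\nu_l$. Under $\nu_1$ we have $a_0/4\le a_\vartheta\le9a_0/4$. So $\mathbb M_1$ is the first-sample law of a mixture over $\mathcal A(\rho)$.

*Step 2: $\mathbb M_1$ is close to $\mathbb M_0$.* Fix all coordinates but one, and call that one $x$. By (1), the density of one unit is $f(1+h_x)$, where $f$ is the density at $x=0$, $h_x$ is a quadratic polynomial in $x$, and $\int fh_x=0$.

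Since $\varphi_\rho$ vanishes outside $[-1,1]$, the Fourier transform of $fh_x$ is supported on a set of area $O(w)$ on which $|s|,|t|\ge U/5$. Lemma 6 and (12) give
$$n\int fh_x^2\le CnwU^{-4\beta}=CU^{-\eta}.$$

Expand the likelihood ratio of the $n$ units as $\sum_{j=0}^nE_j(x)$, where $E_j(x)$ is the $j$th elementary symmetric polynomial in the $n$ values of $h_x$. It has degree at most $2j$ in $x$. By orthogonality, its $L_2(f^{\otimes n})$ norm is at most $(CU^{-\eta})^{j/2}$.

The terms with $j\le d$ have the same integral under $\nu_0$ and $\nu_1$. So changing the law of one coordinate changes the mixture by $O(U^{-\eta(d+1)/2})$ in total variation. There are $O(U)$ coordinates. Changing them one at a time gives $\|\mathbb M_1-\mathbb M_0\|_{TV}\to0$.

*Step 3: signs that do not affect the data.* Draw $\vartheta$ from $\nu_0$. Let $S=\{u_i:\vartheta_i=-1\}$, and call $v_j$ a *gap* if $\vartheta_j'=-1$. With probability tending to one, $w|S|\ge cU$ and every subinterval of $[U/4,4U]$ of length $\log^2U$ contains a gap. Fix such a $\vartheta$.

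Let $R_1,\dots,R_b$, with $b\le U$, be the intervals between consecutive gaps. For $\sigma\in\{-1,1\}^b$, let $a_\sigma(u)=\sigma_ia_\vartheta(u)$ if $|u|\in R_i$, and $a_\sigma=a_\vartheta$ elsewhere. Since $a_\vartheta$ vanishes within distance $2$ of each gap, $a_\sigma$ is regular.

If $|s+t|\le1$ and $a_\vartheta(s)a_\vartheta(t)\ne0$, no gap separates $|s|$ from $|t|$. By (1),
$$P(F_\rho,a_\sigma)=P(F_\rho,a_\vartheta)=:P\qquad\text{for every }\sigma.$$
Now define $\Pi$ and $p$ from $S$ and $w$, and let $P_\sigma=P(F_\rho-2\rho\Pi,a_\sigma)$. By (11), this law satisfies $H_0^D$. The Fourier transform of $P_\sigma-P$ is $-2p(s+t)a_\sigma(s)a_\sigma(t)$.

*Step 4: the signs conceal the oscillation.* Let $\zeta(t)=\chi(15t/U)$, and split this transform using
$$1=\zeta(t)+\zeta(s)+\{1-\zeta(s)-\zeta(t)\}.$$
If $p(s+t)\zeta(t)\ne0$, then $a_\sigma(t)=a_0(t)$, and $|s|\in[U/2,3U]$ lies in some $R_i$. Thus the density of $P_\sigma-P$ is $\sum_i\sigma_iD_i+\tilde D_\sigma$, where
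$$D_i^{\rm ft}(s,t)=\Lambda_i(s,t)+\Lambda_i(t,s),\qquad\Lambda_i(s,t)=-2p(s+t)\,a_\vartheta(s)\,\mathbb I\{|s|\in R_i\}\,a_0(t)\zeta(t),$$
and $\tilde D_\sigma^{\rm ft}$ is supported on $\{|s|,|t|\ge2U/15\}$. The indicator creates no discontinuity, because $a_\vartheta$ vanishes near the endpoints of $R_i$.

The function $p$ is supported within $w$ of $\pm S$, while $a_\vartheta$ vanishes within $2w$ of $\pm S$. Hence $\Lambda_i(s,t)=0$ for $|t|<w$. By (10) and (12),
$$nN(D_i^{\rm ft})\le Cn\rho^2U^{-2\beta}w^{1-2\beta}\log^2U\le CU^{-1/2-\eta}\log^2U=:\lambda,$$
$$nN(\tilde D_\sigma^{\rm ft})\le Cn\rho^2U^{2-4\beta}\le CU^{-2}.$$

Let $f$ be the density of $P$, and let $\Gamma_{ij}=n\int D_iD_j/f$. The transforms $D_i^{\rm ft}$ have disjoint supports, so Lemma 6 gives $\|\Gamma\|_{\rm op}\le C\lambda$. Identifying laws with their densities and using the Cauchy–Schwarz inequality, we get, uniformly in $\sigma$ and $\sigma'$,
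$$n\int\frac{(P_\sigma-P)(P_{\sigma'}-P)}f=\sigma^\top\Gamma\sigma'+O\big(\sqrt{U\lambda}\,U^{-1}+U^{-2}\big)=\sigma^\top\Gamma\sigma'+o(1).$$
For independent uniform sign vectors $\sigma$ and $\sigma'$, it follows that
$$1+\chi^2(E_\sigma P_\sigma^n,P^n)\le e^{o(1)}Ee^{\sigma^\top\Gamma\sigma'}\le e^{o(1)}Ee^{|\Gamma\sigma|^2/2}\le\exp\{CU\lambda^2+o(1)\}\to1.$$

This holds uniformly over the values of $\vartheta$ retained in Step 3. Averaging over them gives a mixture of null laws at distance $o(1)$ from $\mathbb M_0$. By Step 2, it is also at distance $o(1)$ from $\mathbb M_1$. ∎

## References

1. Adusumilli, K., Otsu, T. and Y.-J. Whang. Inference on distribution functions under measurement error, SIER Working Paper No. 108, Seoul National University.
2. Barrett, G. F. and S. G. Donald (2003) Consistent tests for stochastic dominance, *Econometrica*, 71, 71-104.
3. Butucea, C. (2007) Goodness-of-fit testing and quadratic functional estimation from indirect observations, *Annals of Statistics*, 35, 1907-1930.
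4. Dattner, I., Goldenshluger, A. and A. Juditsky (2011) On deconvolution of distribution functions, *Annals of Statistics*, 39, 2477-2501.
5. Dattner, I., Reiß, M. and M. Trabs (2016) Adaptive quantile estimation in deconvolution with unknown error distribution, *Bernoulli*, 22, 143-192.
6. Delaigle, A., Hall, P. and A. Meister (2008) On deconvolution with repeated measurements, *Annals of Statistics*, 36, 665-685.
7. Dümbgen, L. and V. G. Spokoiny (2001) Multiscale testing of qualitative hypotheses, *Annals of Statistics*, 29, 124-152.
8. Ignatiadis, N. and S. Wager (2022) Confidence intervals for nonparametric empirical Bayes analysis, *Journal of the American Statistical Association*, 117, 1149-1166.
9. Ingster, Yu. I. and I. A. Suslina (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.
10. Kato, K., Sasaki, Y. and T. Ura (2021) Robust inference in deconvolution, *Quantitative Economics*, 12, 109-142.
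11. Lepski, O., Nemirovski, A. and V. Spokoiny (1999) On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, 113, 221-253.
12. Massart, P. (1990) The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality, *Annals of Probability*, 18, 1269-1283.
13. Scheffé, H. (1943) On solutions of the Behrens-Fisher problem, based on the $t$-distribution, *Annals of Mathematical Statistics*, 14, 35-44.
14. Schmidt-Hieber, J., Munk, A. and L. Dümbgen (2013) Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features, *Annals of Statistics*, 41, 1299-1328.
15. Stark, P. B. (1992) Inference in infinite-dimensional inverse problems: discretization and duality, *Journal of Geophysical Research*, 97, 14055-14082.
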